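\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{HappySearch: Generalized Multicalibration with\\ Exponentially Better Dependence on Smoothness}
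\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor $f$ is $s$-happily multicalibrated if $|\E[c(f(x),x)\,s(f(x),y)]|\le\alpha$ for every auditor $c$ in a given class. The HappyMap theorem of Deng, Dwork and Zhang finds such a predictor with $O(\chi/\eps^2)$ calls to a weak learner. Here $\eps$ is the normalized tolerance and $\chi$ is the normalized smoothness constant of a potential for the mapping $s$.

We show that for bounded mappings the dependence on $\chi$ can be made exponentially smaller. For monotone mappings, which include means and quantiles, the optimal number of calls is $\Theta((1+\log\chi)/\eps^2)$. For arbitrary bounded mappings it is
\[
\Big(2+\frac{\log\chi}{\log(1/\eps)}\Big)^{\Theta(\log(1/\eps))}.
\]
This is polylogarithmic in $\chi$ at every fixed tolerance, and at most $\chi^{\nu}\,\mathrm{poly}(1/\eps)$ for every fixed $\nu>0$. The lower bounds hold for randomized black-box learners that may also draw samples. As an application, we obtain group-conditional prediction intervals without a bound on the conditional density.
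\end{abstract}

\section{Introduction}

A forecast is calibrated if it is unbiased conditionally on its own value~\cite{Dawid}. Multicalibration, introduced by H\'ebert-Johnson, Kim, Reingold and Rothblum~\cite{HKRR}, asks for this on each of many overlapping groups. It is usually obtained by boosting. A weak learner looks for an auditor that correlates with the residual $f(x)-y$, and the predictor is corrected until no such auditor remains.

Deng, Dwork and Zhang~\cite{DDZ} replaced the residual by a general mapping $s$. This brings prediction intervals, learning under covariate shift and missing data into one framework.

\begin{definition}[$s$-Happy multicalibration \cite{DDZ}]\label{def:happy}
Let $\cD$ be a distribution on $\cX\times\cY$, let $\cC$ be a class of auditors $c:\R\times\cX\to\R$, and let $s:\R\times\cY\to\R$. A predictor $f$ is \emph{$(\cC,\alpha)$-$s$-happily multicalibrated} if
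\[
\big|\E_{(x,y)\sim\cD}[c(f(x),x)\,s(f(x),y)]\big|\le\alpha\qquad\text{for all }c\in\cC .
\]
\end{definition}

The main theorem of \cite{DDZ} states that their HappyMap algorithm finds such a predictor after $O(\kappa\Delta B/\alpha^2)$ calls to the weak learner. Here $\kappa$ is the smoothness constant of a potential for $s$, $\Delta$ is the initial gap in that potential, and $B$ bounds the second moments of the auditors. If $s$ is bounded by $M$, the bound reads $O(\chi/\eps^2)$ in the scale-free parameters
\begin{equation}\label{eq:params}
\chi=\frac{\kappa\Delta}{M^2},\qquad \eps=\frac{\alpha}{M\sqrt B}.
\end{equation}
The parameter $\chi$ can be very large. For quantiles it is the error of the initial predictor times the largest conditional density of $y$, so the bound deteriorates as the labels become less noisy. Related bounds for quantiles, elicitable properties and vector-valued mappings also grow polynomially with the smoothness constant~\cite{JNRR,NR23,ZRZ}. In this work we determine how much of this dependence is necessary.

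\medskip\noindent{\bf Summary of Contributions.}
We keep the weak learner and the three assumptions of \cite{DDZ}, and add only that $s$ is bounded. The mean and quantile mappings behind the applications in \cite{DDZ} are bounded and monotone. Without a bound on $s$, no improvement is possible (Remark~\ref{rem:needed}).
\begin{enumerate}
\item For arbitrary mappings, we give an algorithm that makes $\chi^{\nu}(10/\eps)^{O(\log(1/\nu))}$ calls in expectation, for any $\nu\in(0,1/2]$. At fixed $\eps$, the best choice of $\nu$ makes this polylogarithmic in $\chi$. We know of no earlier bound for this class that is sublinear in $\chi$ (Section~\ref{sec:main}).
\item For monotone mappings, we give a deterministic algorithm that makes $O((1+\log\chi)/\eps^2)$ calls. The range of the predictor may be unbounded (Section~\ref{sec:main}).
\item We prove that the second bound is optimal up to a constant factor, and that the first, with the best $\nu$, is optimal up to a constant factor in the exponent. It follows that non-monotone mappings are strictly harder than monotone ones (Section~\ref{sec:lower}).
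\item For prediction intervals, we replace the bound on the conditional density by a moment of its logarithm (Section~\ref{sec:app}).
\end{enumerate}
Appendix~\ref{app:lit} compares these results with earlier work.

\medskip\noindent{\bf A High-Level Perspective.}
At a single point $x$, the learner is looking for a root of the unknown function $v\mapsto\E[s(v,y)\mid x]$. Each auditor gives an unreliable hint about the sign of this function at the current prediction. HappyMap follows the hints by gradient descent, with steps of size proportional to $1/\kappa$. We follow them by a form of bisection. For a monotone function, a hint at one value says something about all larger or all smaller values, and exponential weights can combine the hints. For a general function this fails. We then choose the predictions so that almost every hint is cancelled by an opposite hint at nearly the same value. Such hints cannot correlate with the function, so the weak learner runs out of auditors. The cancellation is arranged through the sign-preservation game from sequential calibration~\cite{QV,DDFGKO}.

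\section{Preliminaries}

\subsection{Notation}

Predictors take values in a closed interval $O\subseteq\R$, possibly unbounded, and $\Pi_O$ is the projection onto $O$. We are given an initial predictor $f_0:\cX\to O$. As in \cite{DDZ}, the class $\cC$ is closed under negation. For a mapping $s$ and a potential $\cL:\R\times\cY\to\R$ we write
\[
\bar s_x(v)=\E[s(v,y)\mid x],\qquad \ell_x(v)=\E[\cL(v,y)\mid x].
\]
We call $s$ \emph{monotone} if $\bar s_x$ is nondecreasing on $O$ for almost every $x$. Spaces are standard Borel and maps are measurable. We take $\bar s_x$ and $\ell_x$ to be finite, and $s(f(x),y)$ and $\cL(f(x),y)$ to be integrable whenever $f-f_0$ is bounded. We write $\ln_+u=\max\{0,\ln u\}$, identify the signs $\pm$ with $\pm1$, and set $\operatorname{sign}(0)=1$.

Given a predictor $f$, the \emph{weak learner} returns an arbitrary $c\in\cC$ with $\E[c(f(x),x)s(f(x),y)]>\alpha$, or reports that there is none. Following \cite{DDZ}, we measure complexity by the number of calls to it.

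\section{$s$-Happy Multicalibration by Search}\label{sec:main}

\noindent{\bf The HappySearch Meta-Algorithm.}
A \emph{rule} $\cR$ maps each finite sequence of real \emph{answers} $a_1,\dots,a_{t-1}$ to a \emph{query} $z_t\in\R$. Algorithm~\ref{alg:main} runs the same rule at every $x$, with the values of the auditors as answers. A randomized rule uses one seed for all $x$, so the output is always a deterministic function of $x$. When $O=\R$, HappyMap is the special case $z_t=-\eta\sum_{u<t}a_u$.

\begin{algorithm}[ht]
\caption{HappySearch}\label{alg:main}
\KwIn{rule $\cR$, initial predictor $f_0$, interval $O$, parameters $\Delta,M,B$}
\For{$t=1,2,\dots$}{
Define $z_t(x)=\cR(a_1(x),\dots,a_{t-1}(x))$ and $f_t(x)=\Pi_O[f_0(x)+(\Delta/M)z_t(x)]$\;
Call the weak learner on $f_t$. If it finds no auditor, stop and output $f_t$\;
Otherwise let $c_t$ be the auditor returned, and define $a_t(x)=c_t(f_t(x),x)/\sqrt B$\;
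}
\end{algorithm}

\noindent{\bf Four Assumptions.}
The first three are those of \cite{DDZ}, with $\Delta>0$ standing for their $C^u_\cL-C^l_\cL$.
\begin{itemize}
\item[(a)] $\E[c(f(x),x)^2]\le B$ for all $c\in\cC$ and all predictors $f$.
\item[(b)] There is a potential $\cL$ such that, for all $f,\tilde f:\cX\to\R$, we have $\E[\cL(f_0(x),y)-\cL(f(x),y)]\le\Delta$ and
\[
\E[\cL(\tilde f(x),y)-\cL(f(x),y)]\le\E[(\tilde f(x)-f(x))s(f(x),y)]+\kappa\,\E[(\tilde f(x)-f(x))^2].
\]
\item[(c)] $\cL(\Pi_O[v],y)\le\cL(v,y)$ for all $v$ and $y$.
\item[(d)] $|\bar s_x(v)|\le M$ for all $x$ and all $v\in O$.
\end{itemize}
Define $\chi$ and $\eps$ by \eqref{eq:params}. We assume $\chi\ge1$, since $\kappa$ can be increased. We also assume $\eps\le1$, since otherwise every predictor is multicalibrated.

\begin{theorem}\label{thm:main}
Assume (a)--(d), and let $T$ be the number of calls in Algorithm~\ref{alg:main} that return an auditor.
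\begin{itemize}
\item[(i)] If $s$ is monotone, there is a deterministic rule for which
\[
T\le 152\,\frac{1+\ln\chi}{\eps^2}.
\]
\item[(ii)] For arbitrary $s$ and every real $p\ge100$, there is a randomized rule for which
\[
\E\,T\le 2\,\chi^{\nu_p}\Big(\frac{10}{\eps}\Big)^{p+5},\qquad\text{where }\nu_p=3\cdot0.97^{\,p}.
\]
\end{itemize}
The rules depend only on $\chi$, $\eps$ and $p$. In both cases the output is $(\cC,\alpha)$-$s$-happily multicalibrated.
\end{theorem}

\noindent{\bf Analysis.}
We first restate the assumptions as properties of a function of one variable. The routine proof is in Appendix~\ref{app:pointwise}.

\begin{lemma}\label{lem:pointwise}
Let $g_x(z)=\bar s_x(\Pi_O[f_0(x)+(\Delta/M)z])/M$. Under (b)--(d) there are $D_x\ge0$ with $\E D_x\le1$ such that, for almost every $x$, the pair $(g,D)=(g_x,D_x)$ satisfies
\begin{itemize}
\item[(G1)] $|g(z)|\le1$ for all $z\in\R$;
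\item[(G2)] $g(z')-g(z)\le2\chi(z'-z)$ for all $z\le z'$;
\item[(G3)] $\int_0^z g\ge-D$ for all $z\in\R$.
\end{itemize}
\end{lemma}

The next two propositions give rules that prevent any sequence of answers from correlating with such a function. For $a_1,\dots,a_T\in\R$, put $V=\sum_t a_t^2$ and $W=\sum_t|a_t|$.

\begin{proposition}\label{prop:mono}
For $\eta>0$ and $\Lambda\ge1$ there is a deterministic rule with the following property. Let $g$ be nondecreasing and absolutely continuous and satisfy (G1) and (G3). Put $\cE(g)=\frac12\int_\R g'\ln_+(g'/2)$. Then for every finite sequence of answers,
\[
\sum_{t}a_tg(z_t)\le\frac{D+2}{\eta}+\eta V+6\sqrt{\Lambda V}+2\cE(g)\sqrt{V/\Lambda}.
\]
\end{proposition}

\begin{proposition}\label{prop:general}
For $0<\gamma\le1/5$ and $p\ge100$ there are an integer $Q\le20\cdot2^p\gamma^{-p-1}\chi^{\nu_p}$ and a rule with a random seed $b$ that have the following property. For each $g$ satisfying (G1)--(G3) there is $Z=Z(g,b)\ge0$ with $\E_bZ\le1/\gamma$ such that, for every seed and every finite sequence of answers,
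\[
\sum_{t}a_tg(z_t)\le\frac\gamma2(V+7W)+\frac{Q}{\gamma^2}(D+Z+2).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is multicalibrated by the stopping condition and the symmetry of $\cC$. Suppose that the first $T$ calls all return auditors. Conditioning on $x$ in the guarantee of the weak learner, and using (a), gives
\begin{equation}\label{eq:progress}
\eps T\le\E_x\sum_{t=1}^Ta_t(x)g_x(z_t(x)),\qquad \E_xV\le T,\qquad\E_xW\le T.
\end{equation}

(i) Use Proposition~\ref{prop:mono} with $\eta=\eps/4$ and $\Lambda=1+\ln\chi$. Each $g_x$ is nondecreasing, hence $2\chi$-Lipschitz by (G2), and $\int g_x'\le2$. So $\cE(g_x)\le\ln\chi$, and in particular
\begin{equation}\label{eq:entropy}
\E_x[\cE(g_x)^2]\le\Lambda^2.
\end{equation}
By \eqref{eq:progress}, \eqref{eq:entropy} and Cauchy--Schwarz,
\[
\eps T\le\frac{12}{\eps}+\frac{\eps T}{4}+8\sqrt{\Lambda T}\le\frac{12+64\Lambda}{\eps}+\frac{\eps T}{2}.
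\]
Hence $T\le152\Lambda/\eps^2$.

(ii) Use Proposition~\ref{prop:general} with $\gamma=\eps/5$. For each seed, \eqref{eq:progress} gives
\[
5\gamma T\le4\gamma T+\gamma^{-2}Q\,(3+\E_xZ(g_x,b)).
\]
So at most $\gamma^{-3}Q(3+\E_xZ(g_x,b))$ calls return an auditor. The expectation of this bound over $b$ is at most
\[
2\gamma^{-4}Q\le40\cdot2^p\gamma^{-p-5}\chi^{\nu_p}\le2(10/\eps)^{p+5}\chi^{\nu_p}.\qedhere
\]
\end{proof}

\subsection{The Rule for Monotone Mappings}

The rule runs gradient descent at a coarse scale, where a step size independent of $\chi$ is safe. Inside each unit cell it queries a quantile of an exponential-weights density, in the spirit of Horstein's probabilistic bisection~\cite{Horstein}. The temperature is tuned as in scale-free online learning~\cite{OP}.

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $w_t=-\eta\sum_{u<t}a_u$, $k_t=\lfloor w_t\rfloor$ and $q_t=w_t-k_t$. For each $k\in\Z$ the rule maintains the following sums over the past rounds $u$ with $k_u=k$:
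\[
S_k(\theta)=\sum_u a_u\big(\one\{\theta\le z_u\}-q_u\big)\quad(\theta\in[k,k+1]),\qquad V_k=\sum_ua_u^2 .
\]
Put $\tau_k=\sqrt{V_k/\Lambda}$. Let $\pi_k$ be the density on $[k,k+1]$ proportional to $e^{S_k/\tau_k}$, or the uniform density if $V_k=0$. The query $z_t\in[k_t,k_t+1]$ is the $q_t$-quantile of $\pi_{k_t}$.

Let $\bar g$ interpolate $g$ linearly between consecutive integers, and let $\mu_k=g(k+1)-g(k)$. Then $\mu_k\ge0$ and $\sum_k\mu_k\le2$. Since $g(z_t)-\bar g(w_t)=\int_{k_t}^{k_t+1}(\one\{\theta\le z_t\}-q_t)g'(\theta)\,d\theta$, after the last round we have
\begin{equation}\label{eq:split}
\sum_ta_tg(z_t)=\sum_ta_t\bar g(w_t)+\sum_k\int_k^{k+1}S_k\,g'.
\end{equation}

\emph{The first sum.} Let $H(w)=\int_0^w\bar g$. On $[k,k+1]$ we have $|g-\bar g|\le\mu_k$, so (G3) gives $H\ge-D-2$. Since $\bar g$ is $2$-Lipschitz, $H(w_{t+1})\le H(w_t)-\eta a_t\bar g(w_t)+\eta^2a_t^2$. Summing over $t$ bounds the first sum by $(D+2)/\eta+\eta V$.

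\emph{The second sum.} Fix $k$, and let $\Phi=\tau_k\ln\int_k^{k+1}e^{S_k/\tau_k}$, with $\Phi=0$ while $V_k=0$. Consider a visit to cell $k$ with answer $a\ne0$, and let $V_k$ and $\tau_k$ denote the values before the visit. By the power-mean inequality, raising $\tau_k$ does not raise $\Phi$. The increment of $S_k$ has mean zero under $\pi_k$, is at most $|a|$, and ranges over an interval of length $|a|$. By Hoeffding's lemma, $\Phi$ therefore grows by at most
\[
\min\Big\{|a|,\frac{a^2}{8\tau_k}\Big\}\le\sqrt{2\Lambda}\,\frac{a^2}{\sqrt{V_k+a^2}}\le3\sqrt\Lambda\,\big(\sqrt{V_k+a^2}-\sqrt{V_k}\big).
\]
For the first inequality, use the term $|a|$ when $a^2>V_k$, which covers $V_k=0$, and the other term otherwise. Thus $\Phi\le3\sqrt{\Lambda V_k}$ at all times.

Cells with $\mu_k=0$ or $V_k=0$ contribute nothing to the second sum. For the other cells, apply the Gibbs variational inequality to the probability density $g'/\mu_k$:
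\begin{align*}
\int_k^{k+1}S_k\,g'&\le\mu_k\Phi+\tau_k\int_k^{k+1}g'\ln\frac{g'}{\mu_k}\\
&\le\mu_k\Big(3+\ln\frac2{\mu_k}\Big)\sqrt{\Lambda V_k}+\sqrt{V/\Lambda}\int_k^{k+1}g'\ln_+\frac{g'}2 .
\end{align*}
For $0<u\le1$ we have $u(3+\ln(1/u))\le3\sqrt u$. So the first term is at most $6\sqrt{\Lambda V_k\mu_k/2}$. By Cauchy--Schwarz these terms sum to at most $6\sqrt{\Lambda V}$. The second terms sum to at most $2\cE(g)\sqrt{V/\Lambda}$.
\end{proof}

\subsection{The Rule for Arbitrary Mappings}

We use a variant of the sign-preservation game~\cite{QV,DDFGKO} on the cells $1,\dots,2^n$. In each round a pointer names any cell $i$, and a labeler replies with a sign $\sigma$. This is the \emph{move} $(i,\sigma)$. A later move $(i',\sigma')$ \emph{kills} $(i,\sigma)$ if
\[
\sigma=+\text{ and }i'>i,\qquad\text{or}\qquad\sigma=-\text{ and }i'<i,\qquad\text{or}\qquad i'=i\text{ and }\sigma'\ne\sigma .
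\]
A move that has not been killed is \emph{alive}.

\begin{lemma}\label{lem:signs}
Let $p\ge100$, $\beta=1-1/p$ and $A=(1+2\cdot0.97^p)^{n/p}$. There is a deterministic labeler for which, after any $t$ rounds, at most $2At^\beta$ moves are alive.
\end{lemma}

The proof uses the biased recursion of Dagan et al.~\cite{DDFGKO}. We give it in Appendix~\ref{app:signs} because we need the explicit dependence on $p$.

In the game the labeler chooses the sign and its opponent chooses the place. A rule must choose the place, and its opponent chooses the sign. The next lemma exchanges the two roles.

\begin{lemma}\label{lem:interval}
Let $n\ge1$, let $[u,u']$ be an interval, and put $h=(u'-u)/(2^n-1)$. There is a deterministic procedure that makes queries $\zeta_1,\zeta_2,\ldots\in[u,u']$, receives answers $\xi_j\in\{\pm1\}$, and after each answer may report one \emph{left exit} or one \emph{right exit}. If it has reported $N_L$ left exits and $N_R$ right exits in $N$ steps, then every $g$ satisfying (G1) and (G2) has
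\[
\sum_{j=1}^N\xi_jg(\zeta_j)\le2AN^\beta+2\chi hN+N_L\,g(u)-N_R\,g(u').
\]
\end{lemma}

\begin{proof}
Let $\theta_i=u+(i-1)h$ for $1\le i\le2^n$. The procedure simulates the labeler of Lemma~\ref{lem:signs} and keeps some of its moves as \emph{tokens}. It maintains the invariant that every token is alive and that every minus token is strictly to the left of every plus token.

Let $l$ be the largest cell with a minus token, or $1$ if there is none. Let $r$ be the smallest cell with a plus token, or $2^n$ if there is none. Then $l\le r$. Let $\sigma(i)$ be the sign the labeler would give if $i$ were named next. The procedure chooses a query, receives $\xi$, and assigns the answer to a cell $i\in[l,r]$ by the first case that applies.
\begin{enumerate}
\item If $\sigma(l)=-$, query $\theta_l$ and set $i=l$.
\item If $\sigma(r)=+$, query $\theta_r$ and set $i=r$.
\item Otherwise $\sigma(l)=+$ and $\sigma(r)=-$. Find by bisection a cell $k\in[l,r)$ with $\sigma(k)=+$ and $\sigma(k+1)=-$, and query $\theta_k$. Set $i=k$ if $\xi=+$, and $i=k+1$ if $\xi=-$.
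\end{enumerate}
The bisection only simulates the labeler and makes no queries. The procedure then updates its tokens.
\begin{itemize}
\item If $(i,\xi)=(l,+)$, remove one minus token from $l$. If there is none, then $l=1$, and a left exit is reported.
\item If $(i,\xi)=(r,-)$, remove one plus token from $r$. If there is none, then $r=2^n$, and a right exit is reported.
\item Otherwise $\sigma(i)=\xi$ in each of the three cases. Name $i$ in the game and keep the move $(i,\xi)$ as a token.
\end{itemize}
A new plus token lies in $(l,r]$ and a new minus token lies in $[l,r)$. So the new move kills no token, and the invariant is preserved.

In a step without an exit, the sum of $\sigma g(\theta_{i'})$ over the tokens $(i',\sigma)$ changes by exactly $\xi g(\theta_i)$. At a left exit $\xi g(\theta_i)=g(u)$, and at a right exit $\xi g(\theta_i)=-g(u')$. The game has had at most $N$ rounds, so there are at most $2AN^\beta$ tokens. By (G1), the values $\xi g(\theta_i)$ therefore sum to at most $2AN^\beta+N_Lg(u)-N_Rg(u')$.

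The query differs from $\theta_i$ only in case 3 with $\xi=-$. There (G2) gives $-g(\theta_k)\le-g(\theta_{k+1})+2\chi h$.
\end{proof}

It remains to pay for the exits. Property (G3) controls only integrals of $g$, so we cut the line at random points. Chewi, Bubeck and Salim~\cite{CBS} use random probes for a related purpose, with exact derivatives.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $n$ be least with $2^n\ge5\chi/\gamma$, and let $Q=\lceil(2A/\gamma)^p\rceil$. Since
\[
A^p\le e^{2n\cdot0.97^p}\le(2^n)^{\nu_p}\le(10/\gamma)\chi^{\nu_p},
\]
the integer $Q$ satisfies the stated bound.

\emph{Step 1: a rule for answers in $\{\pm1\}$.}
The seed consists of independent points $b_k$, $k\in\Z$, with $b_k$ uniform on $(k-1,k)$. Repeat each point $Q$ times by setting $e_w=b_{\lceil w/Q\rceil}$ for $w\in\Z$. Call $[e_w,e_{w+1}]$ \emph{room} $w$. A room is a single point unless $Q$ divides $w$.

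Each nondegenerate room has its own copy of the procedure of Lemma~\ref{lem:interval}, whose state is kept between visits. Rooms have length at most $2$, so $2\chi h\le4\chi/(2^n-1)\le\gamma$. In a one-point room we query that point, and treat the answer $+$ as a left exit and the answer $-$ as a right exit. We start in room $0$. From room $w$ we move to $w-1$ after a left exit and to $w+1$ after a right exit.

Suppose that $N$ steps have been made, $N_k$ of them in room $kQ$, and that we are now in room $w$. Define $\Psi$ on $\Z$ by $\Psi(0)=0$ and $\Psi(j)-\Psi(j-1)=-g(e_j)$. The exit terms of all rooms telescope to $\Psi(w)$, so
\begin{equation}\label{eq:rooms}
\sum_{j=1}^N\xi_jg(\zeta_j)\le2A\sum_kN_k^\beta+\gamma N+\Psi(w).
\end{equation}
At most $N/Q+1$ nondegenerate rooms have been used. By H\"older's inequality, the first term on the right is at most
\[
2A(N/Q+1)^{1/p}N^\beta\le2AQ^{-1/p}(N+Q)\le\gamma(N+Q).
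\]

To bound $\Psi$, put $X_k=g(b_k)-\int_{k-1}^kg$ and
\[
Z=\sup_{j\ge0}\Big(-\sum_{k=1}^jX_k-\gamma j\Big)+\sup_{j\ge0}\Big(\sum_{k=1-j}^0X_k-\gamma j\Big).
\]
The $X_k$ are independent, and $\E e^{\pm2\gamma X_k}\le e^{2\gamma^2}$ by Hoeffding's lemma. By the maximal inequality for nonnegative supermartingales, each supremum exceeds $u$ with probability at most $e^{-2\gamma u}$. Hence $\E_bZ\le1/\gamma$.

For $j\ge0$ we have $\Psi(jQ)=-Q\sum_{k=1}^jg(b_k)$ and $\Psi(-jQ)=Q\sum_{k=1-j}^0g(b_k)$. By (G3), it follows that $\Psi(w)\le Q(D+Z)+\gamma|w|$ whenever $Q$ divides $w$. Both sides are affine between consecutive multiples of $Q$, so this holds for all $w$. As $|w|\le N$, inequality \eqref{eq:rooms} gives
\begin{equation}\label{eq:binary}
\sum_{j=1}^N\xi_jg(\zeta_j)\le3\gamma N+Q(D+Z+1).
\end{equation}

\emph{Step 2: real answers.}
Let $m=\gamma^{-2}$. Repeat the query $\zeta_j$ until the answers received for it have a sum of absolute value at least $m$. Pass the sign $\xi_j$ of that sum to the rule of Step 1, and obtain $\zeta_{j+1}$.

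If $N$ such batches are complete, then $mN\le W$. The sum of the $j$th batch differs from $m\xi_j$ by at most the absolute value of its last answer. Since $|a|\le\gamma a^2/2+1/(2\gamma)$, these differences total at most $\gamma V/2+N/(2\gamma)\le\gamma(V+W)/2$. The unfinished batch contributes at most $m$. By (G1) and \eqref{eq:binary},
\[
\sum_ta_tg(z_t)\le3\gamma W+mQ(D+Z+1)+\frac\gamma2(V+W)+m,
\]
which implies the proposition.
\end{proof}

\begin{remark}
To evaluate $f_t(x)$ one evaluates $t-1$ auditors, once each, and runs the rule. The densities in the first rule are piecewise constant. The second rule creates its seed points, rooms and labelers only when they are needed. So both take a number of real operations polynomial in $t$ and $\log(\chi/\eps)$.

The iteration bounds use only (a) and the correlation of each returned auditor. They therefore extend to the sample version in \cite{DDZ}. If all correlations are estimated to within $\alpha/4$ on a fresh sample in each round and are tested against $3\alpha/4$, the bounds hold with $\eps/2$ in place of $\eps$.
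\end{remark}

\section{Optimality}\label{sec:lower}

A learner that knows $\cD$ needs no weak learner, so a lower bound requires a model. A \emph{black-box learner} knows $\cX,s,\cL,O,f_0$ and all numerical parameters, but not $\cD$ or $\cC$. It may be randomized and computationally unbounded. It may submit any predictor to the weak learner, and it sees each returned auditor in full. It may also draw $m$ labeled samples and adaptively request $m$ arbitrary bits of information about the instance, for example digits of population expectations. The number $m$ is arbitrary but does not grow with $|\cX|$. HappyMap and HappySearch are black-box learners with $m=0$.

\begin{theorem}\label{thm:lower}
Let $\chi\ge1$ and $\eps\le1/32$. In each of the following cases, every black-box learner that makes fewer than $T$ calls fails with probability at least $0.99$ on some instance and weak learner. The instance satisfies (a)--(d) with $M=B=\Delta=1$, $\kappa=\chi$, $\alpha=\eps$ and $O=[-1,1]$, and it has at most $2T$ auditors.
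\begin{itemize}
\item[(i)] $T=(1+\lfloor\log_2\chi\rfloor)\lfloor1/(512\eps^2)\rfloor$, and $s(v,y)=2\cdot\one\{y\le v\}-1$ is the median mapping.
\item[(ii)] $T=\binom{n+k}{k}-1$, where $n=1+\lfloor\log_4\chi\rfloor$ and $k=\lfloor\log_4(1/\eps)\rfloor-1$, and $s$ is a mapping that depends only on $n$ and $k$.
\end{itemize}
\end{theorem}

As in Freund's lower bound for boosting~\cite{Freund}, each auditor will reveal a little about every point of a large domain. What has been revealed about one point is described by a martingale $G_0,\dots,G_T$ of continuous functions on $[-1,1]$, defined on a finite probability space $\Omega$ with filtration $(\cF_t)$. Put
\[
Y_t=\min_{v\in[-1,1]}\E\big[\,|G_t(v)|\ \big|\ \cF_{t-1}\big].
\]
When $Y_t$ is large, no approximate root of $G_t$ can be named one step in advance.

\begin{lemma}\label{lem:reduction}
Suppose that $|G_T|\le1$ and that $\E Y_t\ge2\eps$ for $1\le t\le T$. Suppose also that for each $\omega\in\Omega$ there is a label distribution $P_\omega$ with $\E_{y\sim P_\omega}s(v,y)=G_T(\Pi_O[v];\omega)$ for all $v$. Then every black-box learner with fewer than $T$ calls fails to reach tolerance $\eps$, with probability at least $0.99$, on some instance and weak learner. The instance has conditional label distributions among the $P_\omega$ and at most $2T$ auditors, all with values in $\{\pm1\}$.
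\end{lemma}

\begin{proof}
Let $x$ be uniform on $\{1,\dots,N\}$. Draw $\omega_1,\dots,\omega_N$ independently from $\Omega$, and let $y$ given $x$ have law $P_{\omega_x}$. Define
\[
c_t(v,x)=\operatorname{sign}G_t(\Pi_O[v];\omega_x),\qquad\cC=\{c_1,-c_1,\dots,c_T,-c_T\}.
\]
The weak learner returns the first auditor in this list whose correlation exceeds $\eps$.

We simulate a sample by choosing $x$ with the learner's coins, revealing $\omega_x$, and drawing $y$ with the learner's coins. Fix all these coins, and regard the output as one last submitted predictor. A \emph{script} consists of $m$ elements of $\Omega$, $m$ bits, and a signed index in $\{\pm1,\dots,\pm t\}$ for each call $t<T$. There are at most $(2|\Omega|)^m(2T)^T$ scripts, whatever the value of $N$.

Fix a script and answer the learner according to it, returning at each call the auditor with the scripted index. Let $f$ be the $t$th submitted predictor, or $0$ if there is none. It depends on the instance only through $c_1,\dots,c_{t-1}$. Condition on the $\cF_{t-1}$-atom of every $\omega_x$. Then $f$ is fixed, and the variables
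\[
c_t(f(x),x)\,G_T(\Pi_O[f(x)];\omega_x)\in[-1,1],\qquad x=1,\dots,N,
\]
are independent. By the martingale property their means are at least $Y_t(\omega_x)$. Their average is the correlation of $c_t$ with $s(f(x),y)$. Apply Hoeffding's inequality with deviation $\eps/2$ to this average and to the average of the $Y_t(\omega_x)$. The correlation exceeds $\eps$ except with probability $2e^{-N\eps^2/8}$.

For large $N$, with probability at least $0.99$ this holds for all scripts and all $t\le T$. On that event, induction on $t$ shows that the true run follows a script: the $t$th predictor violates $c_t$, so the reply is one of $\pm c_1,\dots,\pm c_t$. The output then violates an auditor as well. Averaging over the coins gives one fixed instance on which the learner fails with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts $f_0=0$ and $G_0(v)=v$. We use that $\E|a+\xi b|=\max\{|a|,|b|\}$ for a fair sign $\xi$.

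(i) The martingale has $n=1+\lfloor\log_2\chi\rfloor$ stages of $J=\lfloor1/(512\eps^2)\rfloor$ steps. Each stage has an interval $I$, initially $[-1,1]$. Let $\zeta$ be the increasing affine map from $I$ onto $[-1,1]$. During the stage, $G=-1$ to the left of $I$, $G=1$ to the right of $I$, and
\[
G=\zeta+u\,(1-|\zeta|)\quad\text{on }I.
\]
The number $u$ starts at $0$. In each step it moves by a fair $\pm8\eps$ if $|u|\le1/2$, and otherwise stays where it is. Thus $|u|\le3/4$. In the last step of the stage, after this move, $u$ is rounded to $\pm1$ without bias. Then $G$ rises linearly from $-1$ to $1$ on one half of $I$, and this half is the next interval. Since $u$ is a martingale within each stage, $G$ is a martingale.

Before any step, $\E u^2\le64\eps^2J\le1/8$, so $|u|\le1/2$ with probability at least $1/2$. On this event, $|G|\ge1/4$ outside $I$ and wherever $|\zeta|\ge1/2$. Wherever $|\zeta|\le1/2$, the next fair increment of $G$ has size at least $4\eps$. By Jensen's inequality, the rounding can only increase $\E|G_t(v)|$. So $Y_t\ge4\eps$ on this event, and $\E Y_t\ge2\eps$.

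Let $P_\omega$ be uniform on the final interval, which has length $2^{1-n}$. The mean of $s(v,y)$ under $P_\omega$ is $G_T(\Pi_O[v];\omega)$. This function is $2\chi$-Lipschitz and is the derivative of $v\mapsto\E_{P_\omega}|v-y|$. So (b)--(d) hold with $\cL(v,y)=|v-y|$, and Lemma~\ref{lem:reduction} applies.

(ii) For all $n,k\ge0$ we build a martingale $\cM(n,k)$ with $\binom{n+k}{k}-1$ steps. Its functions will be $4^n$-Lipschitz and will satisfy
\[
G_0(v)=v,\qquad G_t(\pm1)=\pm1,\qquad|G_t|\le2,\qquad Y_t\ge4^{-k}\ \text{ surely}.
\]
If $n=0$ or $k=0$ there are no steps. Otherwise there are three phases, with independent randomness.
\begin{enumerate}
\item Run a copy $\tilde G$ of $\cM(n,k-1)$, setting $G(v)=\frac14\tilde G(4v)$ for $|v|\le\frac14$ and $G(v)=v$ elsewhere. In this phase $Y_t\ge\min\{\frac14\cdot4^{-(k-1)},\frac14\}=4^{-k}$, and $|G|\le\frac12$ on $[-\frac12,\frac12]$.
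\item In one step add $\xi\psi$, where $\xi$ is a fair sign and $\psi(v)=\min\{\frac32,3(1-|v|)\}$. For this step $Y_t=\min_v\max\{|G_{t-1}(v)|,\psi(v)\}\ge\frac12$. Afterwards $G(v)=4v+3\xi$ on the interval $I=\{v:|4v+3\xi|\le1\}$, and $1\le\xi G\le2$ outside $I$.
\item Run a copy $\hat G$ of $\cM(n-1,k)$, setting $G(v)=\hat G(4v+3\xi)$ on $I$ and leaving $G$ unchanged elsewhere. In this phase $Y_t\ge\min\{4^{-k},1\}$.
\end{enumerate}
Each copy starts from the function already in place and keeps its endpoint values. So $G$ is a martingale of continuous functions. The function $\psi$ is constant on $[-\frac12,\frac12]$, so all slopes stay at most $4^n$ in absolute value. The number of steps follows from Pascal's identity.

Now take $n$ and $k$ as in the statement. Let $\cY=\Omega$, let $P_\omega$ be the point mass at $\omega$, and set
\[
s(v,\omega)=\tfrac12G_T(\Pi_O[v];\omega),\qquad\cL(v,\omega)=\int_0^vs(u,\omega)\,du.
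\]
Then $|s|\le1$, and $s$ is Lipschitz in $v$ with constant $4^n/2\le2\chi$. It equals $\frac12$ for $v\ge1$ and $-\frac12$ for $v\le-1$, which gives (c) and $\cL\ge-1$. Since $\cL(0,\omega)=0$, assumptions (b)--(d) hold. Finally $4^{-k}/2\ge2\eps$, so Lemma~\ref{lem:reduction} applies to $G/2$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\chi\ge1$ and $\eps\le2^{-11}$, and put $\rho=\ln\chi/\ln(1/\eps)$. Consider the least number of calls with which a black-box learner succeeds with probability $2/3$ on all instances satisfying (a)--(d). For monotone mappings it is $\Theta((1+\ln\chi)/\eps^2)$. For arbitrary mappings it is $(2+\rho)^{\Theta(\ln(1/\eps))}$. All constants are universal.
\end{corollary}

\begin{proof}
The monotone case follows from parts (i) of Theorems~\ref{thm:main} and~\ref{thm:lower}.

For arbitrary mappings, take $p=100+33\ln(1+\rho)$ in Theorem~\ref{thm:main}(ii). Since $0.97^{33}<1/e$, we have $\nu_p\le1/(1+\rho)$ and so $\chi^{\nu_p}\le1/\eps$. Thus $\E T\le(10/\eps)^{p+6}$, and Markov's inequality gives the upper bound.

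In Theorem~\ref{thm:lower}(ii) we have $n/k\ge\rho$, so $\binom{n+k}{k}-1\ge\frac12(1+\rho)^k$. Part (i) gives the lower bound $1/(1024\eps^2)\ge2/\eps$. The larger of the two is at least $((1+\rho)^k/\eps)^{1/2}$, and $k=\Theta(\ln(1/\eps))$.
\end{proof}

\begin{remark}\label{rem:needed}
Theorem~\ref{thm:lower} also explains two features of Theorem~\ref{thm:main}.

First, assumption (d) cannot be dropped. Rescaling part (i) with $\chi=1$ gives instances with $M=\sqrt{\kappa\Delta}$ that need $\Omega(\kappa\Delta B/\alpha^2)$ calls for small $\alpha$.

Second, $\nu_p$ cannot decay faster than exponentially in $p$. Suppose that $C\chi^\nu\eps^{-q}$ calls always suffice. Put $j=\lceil4^{q+1}\rceil$, and apply part (ii) with $\chi=4^{jk-1}$ and $\eps=4^{-k-1}$. Letting $k\to\infty$ gives $1+j\le4^{\nu j+q}$, so $\nu\ge1/j$. In particular, no bound of the form $\mathrm{polylog}(\chi)\,\mathrm{poly}(1/\eps)$ holds for arbitrary mappings.
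\end{remark}

\section{Application: Group-Conditional Prediction Intervals}\label{sec:app}

We seek an interval $[l(x),\infty)$ that covers $y$ with probability close to $1-\delta$ in the view of every auditor. Auditors that indicate groups give equalized coverage, and auditors that also depend on $l(x)$ give multivalidity. The guarantees in \cite{DDZ,JNRR} assume a bound $\bar\varphi$ on the conditional density of $y$, and their iteration counts are at least linear in $\bar\varphi$. The next result needs no such bound.

\begin{theorem}\label{thm:intervals}
Let $\delta\in(0,1)$, assume (a), and let $y$ have a conditional density $\varphi(\cdot\mid x)$. Let $R>0$ and $\Lambda\ge1$ satisfy
\[
\E|y-f_0(x)|\le R,\qquad\E\big[\ln_+^2\big(R\,\varphi(y\mid x)\big)\big]\le\Lambda^2.
\]
Then HappySearch finds, after at most $152B\Lambda/\alpha^2$ updates, a function $l$ with
\[
\sup_{c\in\cC}\big|\E\big[c(l(x),x)\big(\one\{y\ge l(x)\}-(1-\delta)\big)\big]\big|\le\alpha .
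\]
\end{theorem}

\begin{proof}
Take $s(v,y)=\one\{y<v\}-\delta$, $O=\R$, $M=1$ and $\Delta=R$. Then $g_x(z)=\Prob(y<f_0(x)+Rz\mid x)-\delta$ is nondecreasing, is absolutely continuous, and satisfies (G1).

Let $\cL(v,y)=(v-y)s(v,y)$ be the pinball loss, so that $0\le\cL(v,y)\le|v-y|$. Then
\[
R\int_0^zg_x=\ell_x(f_0(x)+Rz)-\ell_x(f_0(x))\ge-\E\big[\,|y-f_0(x)|\ \big|\ x\big].
\]
This is (G3) with $\E D_x\le1$. A change of variables gives $\cE(g_x)\le\E[\ln_+(R\varphi(y\mid x))\mid x]$, so Jensen's inequality gives \eqref{eq:entropy}. The proof of Theorem~\ref{thm:main}(i) used (G2) only for absolute continuity and for \eqref{eq:entropy}. It therefore applies with the present $\Lambda$.
\end{proof}

If $\varphi\le\bar\varphi$, one may take $\Lambda=1+\ln_+(R\bar\varphi)$. By Theorem~\ref{thm:lower}(i), the resulting bound is optimal up to a constant factor at $\delta=1/2$. Two-sided intervals follow by running the algorithm at two levels, as in \cite{DDZ}.

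\section{Discussion and Conclusion}

For bounded mappings, the linear dependence on smoothness in the HappyMap theorem can be reduced to a logarithm in the monotone case. In general it can be reduced to a power of a logarithm, and the power must grow like $\log(1/\eps)$.

Two limitations remain. First, the constants in Theorem~\ref{thm:main}(ii) are large, and that bound beats $\chi/\eps^2$ only when $\chi$ exceeds a fixed power of $1/\eps$. For non-monotone mappings we do not know the least $\nu$ for which $O(\chi^\nu/\eps^2)$ calls suffice. Remark~\ref{rem:needed} and \cite{DDZ} place it in $[1/64,1]$. Second, HappyMap lowers the potential in every round, whereas HappySearch need not. The bound on interval width in \cite{DDZ} relies on that property, so it does not carry over as stated.

Both of our rules use the order of the real line. It would be interesting to know what can be saved for the vector-valued mappings of \cite{ZRZ}.

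\appendix

\section{Additional Literature Review}\label{app:lit}

Jung et al.~\cite{JNRR} treat quantiles, Noarov and Roth~\cite{NR23} treat elicitable properties, and Zhang, Roth and Zhang~\cite{ZRZ} extend HappyMap to vector-valued predictions. Their error measures differ, but each analysis descends a smooth potential and pays polynomially for its smoothness. Recent analyses of multicalibration boosting~\cite{YL,HLPTV} obtain geometric convergence under further conditions on the loss or the weak learner, which we do not impose.

The closest earlier route to a logarithmic bound is multiplicative weights over a finite outcome space. It gives outcome indistinguishability in $O(\log|\cY|/\eps^2)$ rounds~\cite{DLLT,HV}. For quantiles of labels in $[0,1]$, discretizing the labels turns this into a bound of order $\log(\bar\varphi/\eps)/\eps^2$. Theorem~\ref{thm:main}(i) removes the $\log(1/\eps)$ term and the bounded range, and Theorem~\ref{thm:lower}(i) shows that nothing more can be removed. For arbitrary mappings this route gives no gain, because a cover of the possible functions $s(\cdot,y)$ can need $2^{\Omega(\chi)}$ elements.

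\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Method & Mappings & Calls to the weak learner\\
\hline
HappyMap \cite{DDZ} & arbitrary & $O(\chi/\eps^2)$\\
Multiplicative weights \cite{DLLT,HV} & finite $\cY$ & $O(\log|\cY|/\eps^2)$\\
Corollary~\ref{cor:tight} & monotone & $\Theta((1+\log\chi)/\eps^2)$\\
Corollary~\ref{cor:tight} & arbitrary & $(2+\log\chi/\log(1/\eps))^{\Theta(\log(1/\eps))}$\\
\hline
\end{tabular}
\caption{Numbers of calls for bounded mappings.}
\end{table}

The papers \cite{CLNR,NR26,Oko} determine optimal sample sizes, which are a different resource. The online reductions of \cite{HLSS,FP} assume an online learner for the auditors, a stronger primitive than the weak learner used here.

The sign-preservation game is due to Qiao and Valiant~\cite{QV}. Dagan et al.~\cite{DDFGKO} introduced the version with reuse and the biased recursive labeler with doubling. Dai and Fishelson~\cite{DF} organize the labeler in epochs and bound the persistent signs separately, as does our proof of Lemma~\ref{lem:signs}. See \cite{Gap,Exponent} for further labelers. The binomial recursion in Theorem~\ref{thm:lower}(ii) is modeled on the lower bounds for this game in \cite{QV,DDFGKO}. Our contribution is the connection to weak-learner complexity, through Lemma~\ref{lem:interval}, Proposition~\ref{prop:general} and the martingales of Section~\ref{sec:lower}.

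\section{Omitted Details for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:pointwise}}\label{app:pointwise}

\begin{proof}
Dividing $s$, $\cL$, $\kappa$ and $\Delta$ by $M$, we may assume $M=1$. Then (G1) is (d). We claim that for almost every $x$,
\begin{equation}\label{eq:pointwise}
\ell_x(u)\le\ell_x(v)+\bar s_x(v)(u-v)+\kappa(u-v)^2\qquad\text{for all }u,v\in\R.
\end{equation}
Otherwise, measurable selection gives functions $u(x),v(x)$ that violate \eqref{eq:pointwise} on a set of positive measure. Shrink the set so that $u-f_0$ and $v-f_0$ are bounded on it, and put $u=v=f_0$ elsewhere. Then $\tilde f=u$ and $f=v$ contradict (b).

By \eqref{eq:pointwise}, the function $\ell_x(v)-\kappa v^2$ is concave with supergradient $\bar s_x(v)-2\kappa v$. Hence this supergradient is nonincreasing, $\ell_x$ is continuous, and $\ell_x(u)-\ell_x(v)=\int_v^u\bar s_x$. Since $\Pi_O$ is nondecreasing and $1$-Lipschitz, (G2) follows.

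Suppose that $O$ has a largest element $v$. For $u>v$, (c) and \eqref{eq:pointwise} give $0\le\bar s_x(v)(u-v)+\kappa(u-v)^2$. Letting $u\downarrow v$ shows that $\bar s_x(v)\ge0$. In the same way, $\bar s_x\le0$ at a smallest element of $O$. So the part of the oriented integral $\int_0^zg_x$ on which the projection is active is nonnegative, and
\[
\Delta\int_0^zg_x\ge\ell_x(\Pi_O[f_0(x)+\Delta z])-\ell_x(f_0(x)).
\]
This gives (G3) with $D_x=(\ell_x(f_0(x))-\inf_v\ell_x(v))/\Delta$.

Finally, enumerate the rationals as $r_1=0,r_2,\dots$, and let $f^{(j)}(x)$ minimize $\ell_x$ over $\{f_0(x)+r_i:i\le j\}$. By (b), $\E[\ell_x(f_0(x))-\ell_x(f^{(j)}(x))]\le\Delta$. Continuity of $\ell_x$ and monotone convergence give $\E D_x\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

\begin{proof}
Put $\Gamma=(1+2\cdot0.97^p)^{1/p}$. For every $n\ge0$ and every \emph{bias} $\lambda>0$, we construct a labeler that after any $t$ rounds has at most $\lambda\Gamma^nt^\beta$ pluses and at most $\lambda^{-1}\Gamma^nt^\beta$ minuses alive. The lemma is the case $\lambda=1$.

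We use H\"older's inequality in the form $\sum_iu_it_i^\beta\le(\sum_iu_i^p)^{1/p}(\sum_it_i)^\beta$. Since $p\ge100$, we have $2^{1/p}\le1.007$ and $3^{1/p}\le1.012$. For $u\ge u'\ge0$ and $0\le t\le t'$, it follows that
\begin{equation}\label{eq:avg}
ut^\beta+u'(t')^\beta\le\frac{u+u'}2\big(t^\beta+(t')^\beta\big)\le1.007\,\frac{u+u'}2\,(t+t')^\beta.
\end{equation}

\emph{One cell.} By symmetry let $\lambda\ge1$. Reply $+$ in the rounds $t\le\lambda^2$. In these rounds $t\le\lambda t^{1/2}\le\lambda t^\beta$. In each later round, reply with the opposite of the previous sign. Then only the last move is alive, and $1\le\lambda^{-1}t^\beta\le\lambda t^\beta$.

\emph{The recursive labeler.} Let $n\ge1$, and split the cells into a left half and a right half. Each round is passed to a copy of a labeler for the half that contains the named cell. A move that is alive in the whole game is also alive in the game of its copy. Give each plus the weight $1/(\lambda\Gamma^{n-1})$ and each minus the weight $\lambda/\Gamma^{n-1}$. A copy with bias $\mu\lambda$ that has served $\tau$ rounds then has live plus weight at most $\mu\tau^\beta$ and live minus weight at most $\mu^{-1}\tau^\beta$. We must keep both total weights at most $\Gamma t^\beta$.

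Call a move \emph{outer} if it is a minus in the left half or a plus in the right half. The labeler alternates between two kinds of epochs, starting with a neutral one.
\begin{itemize}
\item A \emph{neutral epoch} starts a fresh copy with bias $\lambda$ in the half named in its first round. It lasts as long as the pointer stays in that half.
\item If round $t+1$ is the first to leave that half, rounds $t+1,\dots,2t$ form a \emph{repair epoch}. Let $w_+$ and $w_-$ be the weights of the outer pluses and outer minuses alive after round $t$. The epoch uses one fresh copy in each half. Both have bias $\frac54\lambda$ if $w_+\le w_-$, and bias $\frac45\lambda$ otherwise.
\end{itemize}
Rounds $t$ and $t+1$ lie in different halves. So after round $t+1$, every move from the first $t$ rounds that is not outer has been killed.

\emph{The outer moves.} Let $t_1<t_2<\cdots$ be the last rounds of the neutral epochs, so that $t_{j+1}>2t_j$. Let $\Sigma_j$ be the sum of $\tau^\beta$ over the copies used up to round $t_j$, where $\tau$ is the number of rounds a copy served. We claim that $\Sigma_j\le1.05\,t_j^\beta$. Indeed $\Sigma_1=t_1^\beta$, and at most three copies serve the rounds in $(t_j,t_{j+1}]$. By induction and \eqref{eq:avg},
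\[
\Sigma_{j+1}\le1.05\,t_j^\beta+1.012\,(t_{j+1}-t_j)^\beta\le1.05\,t_{j+1}^\beta .
\]
The outer moves of any one copy all have the same sign. So at $t=t_j$ we have $w_++w_-\le\frac54\Sigma_j$, and
\begin{equation}\label{eq:light}
\min\{w_+,w_-\}\le0.66\,t^\beta.
\end{equation}

\emph{The total weights.} We show by induction that when a neutral epoch begins after $t'$ rounds, both total weights are at most $0.97(t')^\beta$. This is trivial for $t'=0$. After $\tau$ rounds of the neutral epoch, each total weight is at most
\[
0.97(t')^\beta+\tau^\beta\le\Gamma_1(t'+\tau)^\beta,\qquad\text{where }\Gamma_1=(1+0.97^p)^{1/p}\le\min\{\Gamma,1.007\}.
\]
Suppose the neutral epoch ends at round $t$, and by symmetry that $w_+\le w_-$. Consider the state after $\tau$ rounds of the repair epoch, where $1\le\tau\le t$. By \eqref{eq:light} and \eqref{eq:avg}, the plus weight is at most
\[
0.66\,t^\beta+\tfrac54\,2^{1/p}\tau^\beta\le0.66\,t^\beta+1.26\,\tau^\beta\le0.97\,(t+\tau)^\beta .
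\]
The minus weight is at most
\[
\Gamma_1t^\beta+\tfrac45\,2^{1/p}\tau^\beta\le\Gamma_1t^\beta+0.81\,\tau^\beta\le(1+0.97^p+0.81^p)^{1/p}(t+\tau)^\beta\le\Gamma(t+\tau)^\beta .
\]
At $\tau=t$, inequality \eqref{eq:avg} also gives $\Gamma_1t^\beta+0.81\,t^\beta\le0.97\,(2t)^\beta$. This closes the induction, and both weights are at most $\Gamma t^\beta$ after every round $t$.
\end{proof}

\end{document}
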